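# Estimating GULP to relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GULP distance compares two representations through ridge probes with penalty $\lambda$. Its known sampling guarantee is additive, grows like $\lambda^{-3}$, and requires bounded features. We prove a multiplicative guarantee under a fourth-moment condition. If the features have kurtosis at most $\kappa$ and effective dimension at most $N$, then $O(\kappa(N+\varepsilon^{-2}))$ samples determine the distance to within a factor $1\pm\varepsilon$, in polynomial time. The constant does not depend on $\lambda$, on the widths, or on how close the representations are. A matching lower bound holds whenever $\lambda\le N^{-5/4}/50$ or $\varepsilon\le N^{-1/2}$. The plug-in estimator admits no guarantee of this kind. For bounded features, our construction also reduces $\lambda^{-3}$ to $\lambda^{-1}$ in the original bound.

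## 1 Introduction

Distances between learned representations are used to cluster networks, to find the nearest neighbors of a model, and to follow models as they converge during training. These uses rest on comparisons between distances that may all be small, and an additive error bound says little about such comparisons. So *how many inputs does it take to know a distance to within ten percent?*

We study this question for the GULP distance $d_\lambda$ of Boix-Adserà, Lawrence, Stepaniants and Rigollet [BLSR22]. Their Theorem 3 concerns representations of widths $k,\ell$ with values in the unit ball. For $\lambda\in(0,1)$, it shows that with probability at least $1-\delta$ the plug-in estimator obeys

$$
|\hat d_{\lambda,n}^2-d_\lambda^2|\lesssim \frac1{\lambda^3}\sqrt{\frac{\log((k+\ell)/\delta)}{n}}. \tag{1}
$$

Since $d_\lambda^2\le 2/\lambda$, this is informative only when $n\gtrsim\lambda^{-4}$. Those authors also suggest that boundedness could be weakened to a tail condition.

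**Our contributions.** We construct an estimator $\tilde d_{\lambda,n}$ such that, for possibly unbounded features with kurtosis at most $\kappa$ and for every $\lambda>0$,

$$
|\tilde d_{\lambda,n}^2-d_\lambda^2|\lesssim d_\lambda^2\,\sqrt{\frac{\kappa\log(1/\delta)}{n}}
$$

once $n\gtrsim\kappa(N_\lambda+1)\log(1/\delta)$, where $N_\lambda$ is the effective dimension (Theorem 1(a)). Thus the factor $\lambda^{-3}$ is replaced by the quantity being estimated. Under the hypotheses of (1), with no kurtosis condition, the same construction improves (1) by a factor $\lambda^2$ and removes the widths (Theorem 1(b)).

Theorem 2 gives matching lower bounds. Proposition 2 shows that the plug-in estimator has to be replaced, because its relative error can be arbitrarily large at fixed $n,\lambda,\kappa$.

**Related work.** The closest results are (1) and its extension to bounded kernels [MS25], which is also additive. Harvey, Lipshutz and Williams [HLW24] interpret GULP as an average over decoding tasks. Xiong et al. [XHZW26] treat the centered kernel distance, which involves no matrix inverse. Their variance bound improves as that distance shrinks, but retains an additive term.

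Removing the bias of an inverse covariance by U-statistics of growing order is an idea from higher-order influence functions [RLTV08, LMNR17]. Kong and Valiant [KV17, KV18] use related statistics on cycles and paths. Chang and Kuchibhotla [CK26] obtain root-$n$ inference for precision-matrix functionals under fourth moments when the ambient dimension is $o(n/\log^2 n)$. Our problem requires in addition that the error vanish with $d_\lambda$ and that only the effective dimension appear, without logarithmic loss. Our preconditioner rests on a theorem of Tikhomirov [Tik18] and on a lower-tail bound of the kind in [Oli16]. The algorithm uses the subset recursion of color-coding [AYZ95].

**Outline.** Section 2 rewrites GULP as a product in which the difference of the representations is explicit. Section 3 builds the estimator from this formula, and Section 4 gives the lower bounds. Section 5 lists what remains open. The longer proofs are in Appendix A.

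## 2 GULP as a residual

Let $X\sim P_X$, and let $\phi(X)\in\mathbb R^k$ and $\psi(X)\in\mathbb R^\ell$ be two representations. As in [BLSR22], both are centered and $\mathbb E|\phi(X)|^2=\mathbb E|\psi(X)|^2=1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c,C,\lesssim$ refer to universal constants.

Let $\xi=(\phi(X),\psi(X))$ have covariance $\Sigma$, with blocks $\Sigma_\phi,\Sigma_\psi,\Sigma_{\phi\psi}$. For $f\in\{\phi,\psi\}$ and $\lambda>0$, put $S_f=\Sigma_f+\lambda I$. The quantity estimated in (1) is

$$
d_\lambda^2=\operatorname{tr}\big[(S_\phi^{-1}\Sigma_\phi)^2\big]+\operatorname{tr}\big[(S_\psi^{-1}\Sigma_\psi)^2\big]-2\operatorname{tr}\big[S_\phi^{-1}\Sigma_{\phi\psi}S_\psi^{-1}\Sigma_{\phi\psi}^\top\big]. \tag{2}
$$

**Definition 1.** The *effective dimension* of the pair is

$$
N_\lambda=\operatorname{tr}(S_\phi^{-1}\Sigma_\phi)+\operatorname{tr}(S_\psi^{-1}\Sigma_\psi)\le\min(k+\ell,\,2/\lambda).
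$$

The pair has *kurtosis at most $\kappa$* if $\mathbb E(w^\top\xi)^4\le\kappa\,(w^\top\Sigma w)^2$ for all $w\in\mathbb R^{k+\ell}$.

The kurtosis is a property of the joint law. It equals $3$ for jointly Gaussian features, and it is finite whenever $\mathbb E|\xi|^4<\infty$.

### 2.1 Structural properties

Write $\xi=FZ$, where $Z$ is centered and $\mathbb EZZ^\top=I$. Let $E_f$ be the coordinate inclusion with $f(X)=E_f^\top\xi$, and set

$$
F_f=E_f^\top F,\qquad U_f=S_f^{-1/2}F_f,\qquad H_f=U_f^\top U_f,\qquad \Delta=H_\phi-H_\psi .
$$

Then $0\preceq H_f\preceq I$ and $\operatorname{tr}(H_\phi+H_\psi)=N_\lambda$. Finally, let $K=\lambda^{-1}\operatorname{diag}(I_k,-I_\ell)$.

**Lemma 1.** *We have $d_\lambda^2=\|\Delta\|_F^2\le N_\lambda$ and $\Delta=(I-H_\phi)\,F^\top KF\,(I-H_\psi)$.*

*Proof.* Expanding $\|\Delta\|_F^2$ gives (2). The inequality follows from $\operatorname{tr}(H_\phi H_\psi)\ge0$ and $H_f^2\preceq H_f$. Next, $I-H_f=\lambda(F_f^\top F_f+\lambda I)^{-1}$, so

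$$
F^\top KF=(I-H_\phi)^{-1}-(I-H_\psi)^{-1}.
$$

This gives the factorization. ∎

The matrix $H_f$ maps a regression function to its population ridge fit. The supremum over tasks in [BLSR22, Definition 1] therefore equals $\|\Delta\|$. It is bounded by $\|\Delta\|_F$ but in general differs from it, contrary to Lemma 1 of that paper. The estimator and the proof of Theorem 3 there concern (2), which we take as the definition.

**Proposition 1.** *Let $R_f=I-E_fS_f^{-1}E_f^\top\Sigma$. Then*

$$
\boxed{\,d_\lambda^2=\operatorname{tr}\big(R_\phi^\top\Sigma R_\phi\,K\,R_\psi^\top\Sigma R_\psi\,K\big).\,} \tag{3}
$$

*Proof.* We have $\Sigma=FF^\top$ and $F^\top R_f=(I-H_f)F^\top$. By Lemma 1, the trace is $\operatorname{tr}(\Delta\Delta^\top)$. ∎

In words, one starts from the difference of the two linear kernels. One takes its ridge residual on $\phi$ in the first argument, and on $\psi$ in the second. Formula (2) obtains a small distance by cancellation between three large terms. In (3) the two residual maps can be estimated separately without disturbing that cancellation.

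### 2.2 Comparison with the plug-in estimator

The plug-in estimator $\hat d_{\lambda,n}^2$ evaluates (2) at the empirical second moments.

**Proposition 2.** *Fix $n\ge1$ and $\lambda>0$. There are pairs of width $k=\ell$, with kurtosis at most $6$ and $N_\lambda\le2/\lambda$, for which $\hat d_{\lambda,n}/d_\lambda\to\infty$ in probability as $k\to\infty$.*

*Proof.* Take $\phi\sim\mathcal N(0,I_k/k)$ and $\psi=\sqrt2\,\chi\phi$, where $\chi\in\{0,1\}$ is an independent fair coin. Every linear form is an equal mixture of two centered Gaussians, so the kurtosis is at most $6$. Formula (2) gives $d_\lambda^2=k/(1+k\lambda)^2\to0$.

Let $\mathbf K_\phi,\mathbf K_\psi$ be the $n\times n$ Gram matrices of the sample. Then

$$
\hat d_{\lambda,n}=\|\mathbf K_\phi(\mathbf K_\phi+n\lambda I)^{-1}-\mathbf K_\psi(\mathbf K_\psi+n\lambda I)^{-1}\|_F .
$$

Given the coins, these Gram matrices converge in probability to $I_n$ and $\operatorname{diag}(2\chi_i)$. The limit of $\hat d_{\lambda,n}$ is positive for each of the $2^n$ outcomes. ∎

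## 3 Relative-error estimation of GULP

We observe $n$ independent copies of $\xi$. The estimator takes a confidence parameter $\delta$ and an integer $g\ge1$.

First replace each group of $g$ observations by its sum divided by $\sqrt g$, which leaves $\Sigma$ unchanged. Let $n_\delta$ be the least odd integer that is at least $8\log(1/\delta)$, and put

$$
\nu=\lfloor n/(4gn_\delta)\rfloor,\qquad m=\lceil C_0\log\nu\rceil,\qquad q=4m+2,
$$

where $C_0$ is a universal constant fixed in the proof. We make $n_\delta$ runs on disjoint data. Each run uses four folds $I_\phi,I_\psi,I_0,I_1$, each containing $\nu$ grouped vectors $\xi_i$. Write $f_i=E_f^\top\xi_i$.

**Initialization.** For each $f\in\{\phi,\psi\}$, compute a ridge fit $B_0$ and a trimmed preconditioner $\hat S_f$:

$$
\tilde S_f=\lambda I+\frac1\nu\sum_{i\in I_f}f_if_i^\top,\qquad
B_0=\tilde S_f^{-1}\frac1\nu\sum_{i\in I_f}f_i\xi_i^\top,
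$$

$$
\hat S_f=\lambda I+\frac1\nu\sum_{i\in I_0}f_if_i^\top\,\mathbf 1\{f_i^\top\tilde S_f^{-1}f_i\le\nu\}.
$$

**Refinement.** Given matrices $W_1,\dots,W_m$, iterate

$$
B_t=B_{t-1}+\tfrac12\hat S_f^{-1}\big(E_f^\top W_t(I-E_fB_{t-1})-\lambda B_{t-1}\big), \tag{4}
$$

and set $\hat R_f(W_1,\dots,W_m)=I-E_fB_m$.

**Symmetrization.** Given $W_1,\dots,W_q$, let $R_i=\hat R_f(W_{(i-1)m+1},\dots,W_{im})$, with $f=\phi$ for $i=1,2$ and $f=\psi$ for $i=3,4$. Define

$$
\mathcal T(W_1,\dots,W_q)=\operatorname{tr}\big(R_1^\top W_{q-1}R_2\,K\,R_3^\top W_qR_4\,K\big).
$$

Take $q$ disjoint blocks of size $b=\lfloor\nu/q\rfloor$ from $I_1$, with empirical second-moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_q$. The run returns the average over all permutations,

$$
\boxed{\,T=\frac1{q!}\sum_{\pi}\mathcal T(\hat\Sigma_{\pi(1)},\dots,\hat\Sigma_{\pi(q)}).\,}
$$

The estimator $\tilde d_{\lambda,n}^2$ is the median of the runs, clipped to $[0,2/\lambda]$.

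**Theorem 1.** *There are universal constants $C_0,C$ such that the following holds for all $\lambda>0$ and $\delta\in(0,1/2]$.*

*(a) Suppose the kurtosis is at most $\kappa$, and take $g=\lceil\kappa\rceil$. If $n\ge C\kappa(N_\lambda+1)\log(1/\delta)$, then with probability at least $1-\delta$,*

$$
|\tilde d_{\lambda,n}^2-d_\lambda^2|\le C\,d_\lambda^2\sqrt{\frac{\kappa\log(1/\delta)}n}.
$$

*(b) Suppose $|\phi(X)|,|\psi(X)|\le1$ almost surely and $\lambda<1$, and take $g=1$. If $n\ge C\lambda^{-1}\log(2/\lambda)\log(1/\delta)$, then with probability at least $1-\delta$,*

$$
|\tilde d_{\lambda,n}^2-d_\lambda^2|\le C\,d_\lambda\sqrt{\frac{\log(1/\delta)}{\lambda n}}\le\frac{C}{\lambda}\sqrt{\frac{2\log(1/\delta)}{n}}.
$$

*The estimator can be computed exactly with a number of arithmetic operations polynomial in $n$ and $k+\ell$.*

The sample-size condition in (b) costs nothing relative to (1). When it fails, the right side of (1) is at least a constant times the trivial bound $2/\lambda$.

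The proof is in Appendices A.1 and A.2. By Lemma 1, every error term of $T$ is a trace containing two copies of $\Delta$, and this makes the error proportional to $d_\lambda^2$. A single ordering of the blocks would use only about $\nu/\log\nu$ observations in each step. Averaging over orderings recovers this loss, because terms from substantially different orderings are nearly uncorrelated.

## 4 Optimality of the sample size

Consider all laws of centered, normalized pairs with kurtosis at most $\kappa$ and $N_\lambda\le N$. Let $n^*$ be the least $n$ for which some estimator, given $n$ copies of $\xi$, lies in $[(1-\varepsilon)d_\lambda^2,(1+\varepsilon)d_\lambda^2]$ with probability at least $1-\delta$ under each of these laws.

**Theorem 2.** *Let $\kappa\ge3$, $N\ge2$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/8]$. For every $\lambda>0$, we have $n^*\ge c\kappa\varepsilon^{-2}\log(1/\delta)$. If $\lambda\le N^{-5/4}/50$, then also $n^*\ge c\kappa N$.*

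The proof is in Appendix A.3. The second bound uses the familiar difficulty of telling a dense linear signal from noise with few observations, which also arises in the estimation of unexplained variance [KV18]. Theorems 1(a) and 2 together give the following.

**Corollary 1.** *Let $\kappa,N,\varepsilon,\delta$ be as in Theorem 2.*

- *If $\delta=1/8$ and $\lambda\le N^{-5/4}/50$, then $n^*\asymp\kappa(N+\varepsilon^{-2})$.*
- *If $\varepsilon\le N^{-1/2}$, then $n^*\asymp\kappa\varepsilon^{-2}\log(1/\delta)$ for every $\lambda>0$.*

## 5 Conclusion

GULP can be estimated to a prescribed relative accuracy from a sample whose size depends on the representations only through their kurtosis and effective dimension.

Several questions remain. We do not know whether the term $\kappa N\log(1/\delta)$ can be reduced to $\kappa N$. We have not determined $n^*$ when both $\lambda\gg N^{-5/4}$ and $\varepsilon\gg N^{-1/2}$. In part (a), the estimator takes an upper bound on $\kappa$ as an input. Finally, our constants, including the exponent of the running time, are large, and we make no claim about practical performance.

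## A Deferred proofs

### A.1 Near-orthogonality of reordered traces

In this subsection, $\mathbb EZZ^\top=I$ and $\mathbb E(u^\top Z)^4\le4|u|^4$ for all $u$. Minkowski's inequality, applied over the rows of a matrix $M$, gives

$$
\mathbb E|MZ|^4\le4\|M\|_F^4. \tag{5}
$$

Let $Y,Y_1,Y_2,\dots$ be independent, each an average of $b$ independent copies of $ZZ^\top-I$. For a function $h=h(Y_1,\dots,Y_j)$ and a permutation $\pi$ of $[j]$, write $h^\pi=h(Y_{\pi(1)},\dots,Y_{\pi(j)})$.

**Lemma 2.** *Let $j\ge2$ and $D\ge(2j)^{80}$. Suppose deterministic matrices $M_1,\dots,M_j$ satisfy $\|M_t\|_F\le w_t$ for all $t$, and $\|M_t\|\le w_t/\sqrt D$ for all but at most two $t$. Then $h=\operatorname{tr}(Y_1M_1\cdots Y_jM_j)$ satisfies*

$$
\sum_\pi|\mathbb E[hh^\pi]|\le(80/b)^j\prod_tw_t^2 .
$$

The sum has $j!$ terms, but the bound contains no factorial. We begin with an estimate for a single $Y$. Write $\|G\|_4=\|G^\top G\|_F^{1/2}$.

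**Claim 1.** *For matrices $G_1,\dots,G_4$, the four-index tensor $\mathbb E[(G_1YG_2^\top)\otimes(G_3YG_4^\top)]$ has Frobenius norm at most $(5/b)\prod_i\|G_i\|_4$.*

*Proof.* The tensor equals

$$
\frac1b\Big(\mathbb E\bigotimes_{i=1}^4G_iZ-(G_1G_2^\top)\otimes(G_3G_4^\top)\Big).
$$

Let $Z'$ be an independent copy of $Z$. By (5), $\mathbb E(Z^\top MZ')^4\le4\,\mathbb E|MZ'|^4\le16\|M\|_F^4$. Hölder's inequality then gives

$$
\Big\|\mathbb E\bigotimes_iG_iZ\Big\|_F^2=\mathbb E\prod_iZ^\top G_i^\top G_iZ'\le16\prod_i\|G_i\|_4^2 .
$$

For the other term, Cauchy–Schwarz gives $\|G_1G_2^\top\|_F\le\|G_1\|_4\|G_2\|_4$, and likewise for $G_3,G_4$. ∎

*Proof of Lemma 2.* Indices are taken modulo $j$. By the singular value decomposition, we can write $M_t=G_t^\top G_t'$, where each factor $G$ has $\|G\|_4^2=\|M_t\|_F$ and $\|G\|^2=\|M_t\|$. Thus $h=\operatorname{tr}\prod_t(G'_{t-1}Y_tG_t^\top)$.

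Fix $\pi$. Form a multigraph on $[j]$ with red edges $\{t,t+1\}$ and blue edges $\{\pi(t),\pi(t+1)\}$. It is 4-regular and has no loops. By independence, $\mathbb E[hh^\pi]$ is obtained by placing a tensor from Claim 1 at each vertex and summing over one index for each edge.

Perform this contraction one vertex at a time, in any order. At each stage we hold a tensor indexed by the edges leaving the processed vertices. The next vertex acts as a linear map from its edges to earlier vertices into its edges to later vertices, and as the identity on all other indices. Hence $|\mathbb E[hh^\pi]|$ is at most the product of the operator norms of these maps.

Each operator norm is at most the Frobenius norm of the vertex tensor. Every $G_t$ and every $G_t'$ occurs twice, so Claim 1 bounds the product by $(5/b)^j\prod_tw_t^2$.

We improve this by choosing the order. Call $t$ *flat* if $\|M_t\|\le w_t/\sqrt D$. Suppose that $t$ is flat and that the red edge $\{t,t+1\}$ is the only edge from $t$ to an earlier vertex. The operator norm at $t$ is then the largest Frobenius norm obtained by replacing the corresponding factor $G_t$ with $u^\top G_t$, for a unit vector $u$. Since

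$$
\|u^\top G_t\|_4\le\|G_t\|\le w_t^{1/2}D^{-1/4},
$$

Claim 1 gains a factor $D^{-1/4}$ at this vertex.

Call a red edge *broken* if no blue edge has the same endpoints, and let $s$ be the number of broken edges. There are none if $j\le3$. Suppose that $\{t,t+1\}$ is broken and $t$ is flat. In a uniformly random order, with probability at least $1/20$, the vertex $t+1$ comes first and $t$ comes second among $t$ and its at most four neighbors. The gain then occurs at $t$. Some order therefore has at least $(s-2)_+/20$ gains, so

$$
|\mathbb E[hh^\pi]|\le D^{-(s-2)_+/80}\,(5/b)^j\prod_tw_t^2 .
$$

It remains to count permutations. At most $2j$ have $s=0$. For $s\ge1$, deleting the broken edges leaves $s$ red paths, possibly single vertices, and each is a subpath of the blue cycle. The permutation is determined by the cyclic order of these paths, their orientations, and a starting vertex. So for every $s\ge0$ there are at most $2j\binom js(2j)^s$ permutations with $s$ broken edges. Since $D^{1/80}\ge2j$,

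$$
\sum_\pi D^{-(s-2)_+/80}\le(2j)^32^j\le16^j .
$$

The lemma follows. ∎

### A.2 Accuracy of the estimator, proof of Theorem 1

Write $d=d_\lambda$ and $N=N_\lambda$. We analyze one run in each of two cases. Here $\xi=FZ$ denotes a grouped vector, and $C_1$ is a large universal constant that is chosen last.

- **Case K.** The kurtosis is at most $4$ and $\nu\ge C_1(N+1)$. Put $L=4N$.
- **Case B.** Both representations have norm at most $1$, $\lambda<1$, and $\nu\ge C_1\lambda^{-1}\log(2/\lambda)$. Put $L=2/\lambda$.

**Lemma 3.** *With probability at least $3/4$, we have $|T-d^2|\lesssim d^2/\sqrt\nu$ in Case K, and $|T-d^2|\lesssim d\sqrt{L/\nu}$ in Case B.*

Put $H=H_\phi+H_\psi$, so that $\|H\|\le2$ and $\operatorname{tr}H=N$. Since $U_f^\top U_f\preceq H$, we can write $U_f=O_fH^{1/2}$ with $\|O_f\|\le1$. In Case B we have $|H^{1/2}Z|^2\le L$ almost surely.

If $Y$ is an average of $b'$ independent copies of $ZZ^\top-I$ and $M$ is deterministic, then in both cases

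$$
\mathbb E\|H^{1/2}YM\|_F^2\le\frac1{b'}\mathbb E\big[|H^{1/2}Z|^2|M^\top Z|^2\big]\le\frac L{b'}\|M\|_F^2. \tag{6}
$$

In Case K, the last step uses Cauchy–Schwarz and (5). Let $\tilde Y_f$ be the average of $Z_iZ_i^\top-I$ over $I_f$.

**Claim 2 (Initialization).** *There is a universal $\Lambda\ge2$ such that, for all sufficiently large $C_1$, the following hold with probability at least $7/8$.*

1. *$\tilde S_f\succeq S_f/2$ and $S_f/2\preceq\hat S_f\preceq\Lambda S_f$ for both $f$.*
2. *The matrices $U_\phi\tilde Y_\phi\Delta$, $\ U_\psi\tilde Y_\psi\Delta$ and $U_\phi\tilde Y_\phi\Delta\tilde Y_\psi U_\psi^\top$ have Frobenius norm at most $d$.*
3. *In Case B, $\|H^{1/2}\tilde Y_fH^{1/2}\|\le1/2$ for both $f$.*

We prove this claim at the end of the subsection. Until then, we condition on folds $I_\phi,I_\psi,I_0$ for which it holds.

Set $\theta=1-1/(2\Lambda)$ and $C_0=2\Lambda$, so that $\theta^m\le1/\nu$. Omitting the label $f$ from the new symbols, define

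$$
P=\tfrac12S_f^{1/2}\hat S_f^{-1}S_f^{1/2},\qquad J=I-P,\qquad \Pi=S_f^{1/2}\tilde S_f^{-1}S_f^{1/2},
$$

$$
A_t=U_f^\top J^tPU_f,\qquad Q_t=I-U_f^\top J^t\Pi U_f\tilde Y_f .
$$

Also let $\Gamma_{s,t}=Q_s^\phi\Delta(Q_t^\psi)^\top$. Claim 2 gives $\|P\|\le1$, $\|J\|\le\theta$ and $\|\Pi\|\le2$. Therefore

$$
\|A_t\|\le\theta^t,\qquad\|A_t\|_F\le\theta^t\sqrt N,\qquad
\|\Gamma_{s,t}-\Delta\|_F\le(2\theta^s+2\theta^t+4\theta^{s+t})\,d. \tag{7}
$$

In particular, $\|\Gamma_{s,t}\|_F\le9d$. Write $\hat\Sigma_t=F(I+Y_t)F^\top$, where $Y_t$ is the average of $Z_iZ_i^\top-I$ over block $t$.

**Claim 3 (Expansion).** *We have $F^\top\hat R_f(\hat\Sigma_1,\dots,\hat\Sigma_m)=\rho\,(I-H_f)F^\top$, where*

$$
\rho=Q_m+\sum_{j\ge1}(-1)^j\sum_{1\le s_1<\dots<s_j\le m}A_{m-s_j}Y_{s_j}A_{s_j-s_{j-1}-1}\cdots A_{s_2-s_1-1}Y_{s_1}Q_{s_1-1}.
$$

*For $j=1$, the summand is $A_{m-s_1}Y_{s_1}Q_{s_1-1}$.*

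*Proof.* Define

$$
e_0=\Pi U_f\tilde Y_f(I-H_f),\qquad r_t=I-H_f-U_f^\top e_t,\qquad e_t=Je_{t-1}+PU_fY_tr_{t-1}.
$$

We check by induction that $B_t=(S_f^{-1}F_f+S_f^{-1/2}e_t)F^\top$, which implies $F^\top(I-E_fB_t)=r_tF^\top$.

For $t=0$, this follows from $B_0=\tilde S_f^{-1}F_f(I+\tilde Y_f)F^\top$ and $\tilde S_f=S_f+F_f\tilde Y_fF_f^\top$. For the induction step, the bracket in (4) equals $S_f^{1/2}(U_fY_tr_{t-1}-e_{t-1})F^\top$.

Solving the recursion for $e_t$ now gives

$$
r_t=Q_t(I-H_f)-\sum_{s=1}^tA_{t-s}Y_sr_{s-1}.
$$

Repeated substitution yields $r_m=\rho(I-H_f)$. ∎

*Proof of Lemma 3.* Let $\rho_i$ be the matrix of Claim 3 for $R_i$. Lemma 1 gives

$$
\mathcal T(\hat\Sigma_1,\dots,\hat\Sigma_q)=\operatorname{tr}\big(\rho_1^\top(I+Y_{q-1})\rho_2\,\Delta\,\rho_3^\top(I+Y_q)\rho_4\,\Delta\big)=\sum_{\mathcal S\subseteq[q]}\pm h_{\mathcal S}.
$$

Here $h_{\mathcal S}$ is the single trace that contains exactly the $Y_t$ with $t\in\mathcal S$. The constant term is $h_\emptyset=\|\Gamma_{m,m}\|_F^2$, with a plus sign. By (7),

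$$
|h_\emptyset-d^2|\le80\,d^2/\nu. \tag{8}
$$

*Structure of the other terms.* Let $|\mathcal S|=j\ge1$. Combine each $\Delta$ with the two factors $Q$ adjacent to it in the cyclic product. Besides the $Y_t$, the trace then contains exactly two factors of the form $\Gamma_{s,t}$ or $\Gamma_{s,t}^\top$, and at most $j$ factors $A_t$, which are symmetric.

No two factors $Y$ are cyclically adjacent. After relabeling, we thus have $h_{\mathcal S}=\operatorname{tr}(Y_1M_1\cdots Y_jM_j)$, where each *link* $M_t$ is a nonempty product of factors $A$ and $\Gamma$.

Give $A_t$ the weight $\theta^t$. Let $\omega(M_t)$ and $\omega_{\mathcal S}$ be the products of these weights over a link and over the whole trace. Within each $\rho_i$, the subscripts of the factors $A$ determine which $Y_t$ occur. Since $\sum_{t\ge0}\theta^t=2\Lambda$, for $0\le x\le1/(4\Lambda)$ we obtain

$$
\sum_{\mathcal S\ne\emptyset}\omega_{\mathcal S}\,x^{|\mathcal S|}\le(1+x)^2(1-2\Lambda x)^{-4}-1\lesssim x. \tag{9}
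$$

*Effect of symmetrization.* Averaging over permutations replaces $h_{\mathcal S}$ by its average $\bar h_{\mathcal S}$ over all $(q)_j=q!/(q-j)!$ ordered tuples of distinct blocks. The function $h_{\mathcal S}$ is multilinear, and the $Y_t$ are independent and centered. Tuples with different underlying sets are therefore uncorrelated. Using $(q)_j\ge(q/e)^j$ and $qb\ge\nu/2$, we get

$$
\mathbb E\bar h_{\mathcal S}^2=\frac1{(q)_j}\sum_\pi\mathbb E[h_{\mathcal S}h_{\mathcal S}^\pi]\le\Big(\frac{2eb}\nu\Big)^j\sum_\pi|\mathbb E[h_{\mathcal S}h_{\mathcal S}^\pi]|. \tag{10}
$$

*Case K.* Put $x=1/(4\Lambda)$ and $D=x^2\nu/(160e)$. Since $q\lesssim\log\nu$, a large $C_1$ ensures $D\ge\max(N,(2q)^{80})$.

For a link with no factor $\Gamma$, take $w_t=\sqrt D\,\omega(M_t)$. For a link with $i\in\{1,2\}$ such factors, take $w_t=(9d)^i\omega(M_t)$. By (7), these choices satisfy the hypotheses of Lemma 2. At least one link contains a $\Gamma$, so $\prod_tw_t\le81d^2\omega_{\mathcal S}D^{(j-1)/2}$. For $j\ge2$, Lemma 2 and (10) give

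$$
(\mathbb E\bar h_{\mathcal S}^2)^{1/2}\le81\,d^2D^{-1/2}\,\omega_{\mathcal S}\,x^j. \tag{11}
$$

For $j=1$, the only link contains both factors $\Gamma$. Its nuclear norm $\|M_1\|_*$ is thus at most $81d^2\omega_{\mathcal S}$. The singular value decomposition and the kurtosis bound give $\mathbb E(Z^\top M_1Z)^2\le4\|M_1\|_*^2$. Hence $\mathbb Eh_{\mathcal S}^2\le4\|M_1\|_*^2/b$, and (11) holds again.

Summing (11) by Minkowski's inequality and (9), and adding (8), we obtain $(\mathbb E(T-d^2)^2)^{1/2}\lesssim d^2/\sqrt\nu$.

*Case B.* We have

$$
\Delta=H^{1/2}(O_\phi^\top O_\phi-O_\psi^\top O_\psi)H^{1/2},\qquad
Q_tH^{1/2}=H^{1/2}\big(I-O_f^\top J^t\Pi O_f\,H^{1/2}\tilde Y_fH^{1/2}\big).
$$

The two brackets have norms at most $1$ and $2$. So each $\Gamma$ has the form $H^{1/2}\Theta H^{1/2}$ with $\|\Theta\|\le4$. Each $A_t$ has this form with $\|\Theta\|\le\theta^t$. As $\|H\|\le2$, a link with $i$ factors has this form with $\|\Theta\|\le8^i\omega(M_t)$.

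Rotate the trace so that $M_j$ contains a $\Gamma$. Then $\|M_j\|_F\le72\,d\,\omega(M_j)$. Remove $H^{1/2}$ from the left of the first factor, and write $M_1Y_2\cdots Y_jM_j=H^{1/2}V$. Integrating over $Y_1$ gives

$$
\mathbb E_{Y_1}h_{\mathcal S}^2\le\frac1b\mathbb E_Z(Z^\top H^{1/2}VZ)^2\le\frac Lb\|V\|_F^2 .
$$

If $j\ge2$, apply (6) successively to $Y_2,\dots,Y_j$. If $j=1$, one of the two factors $\Gamma$ is still intact in $V$, so $\|V\|_F\lesssim d\,\omega_{\mathcal S}$. In either case,

$$
\mathbb Eh_{\mathcal S}^2\le d^2\omega_{\mathcal S}^2(C_2L/b)^j
$$

for a universal $C_2$. Apply Cauchy–Schwarz in (10) and use $j!\le q^{j-1}$. This gives

$$
(\mathbb E\bar h_{\mathcal S}^2)^{1/2}\le d\,q^{-1/2}\,\omega_{\mathcal S}\,x^j,\qquad x=\sqrt{2eC_2Lq/\nu}.
$$

Since $q\lesssim\log\nu$, a large $C_1$ ensures $x\le1/(4\Lambda)$. Now (8), (9) and $d\le\sqrt L$ give $(\mathbb E(T-d^2)^2)^{1/2}\lesssim d\sqrt{L/\nu}$.

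In both cases, Markov's inequality yields the stated bound with conditional probability at least $7/8$. Combining this with Claim 2 proves the lemma. ∎

*Proof of Theorem 1.* In (a), the features are centered, so grouping reduces the kurtosis to at most $\kappa/g+3\le4$. Thus (a) falls under Case K and (b) under Case B, with $\nu\asymp n/(g\log(1/\delta))$.

By Hoeffding's inequality, the median satisfies the bound of Lemma 3 except with probability $e^{-n_\delta/8}\le\delta$. Clipping cannot increase the error, because $d^2\le2/\lambda$.

For the running time, note that (4) is linear in the stacked matrix $\binom{B_{t-1}}I$. After reordering its arguments, $\mathcal T$ therefore has the form $\operatorname{tr}\prod_{t=1}^q\mathcal A_t(W_t)$, for explicit matrices $\mathcal A_t(W_t)$ of size $O(k+\ell)$. Define

$$
\mathcal P(\emptyset)=I,\qquad\mathcal P(\mathcal S)=\sum_{i\in\mathcal S}\mathcal P(\mathcal S\setminus\{i\})\,\mathcal A_{|\mathcal S|}(\hat\Sigma_i).
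$$

Then $T=\operatorname{tr}\mathcal P([q])/q!$. The recursion takes at most $q2^q=\nu^{O(1)}$ matrix products. ∎

It remains to prove Claim 2. We use the following special cases of two published results.

**Matrix Bernstein inequality** [Tro15, Theorem 7.3.1]. Let $X_i$ be independent, centered, symmetric matrices with $\|X_i\|\le a$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+a/3$,

$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+at/3}\Big).
$$

**Tikhomirov's theorem** [Tik18, Theorem 1]. Let $\zeta_1,\dots,\zeta_\nu$ be i.i.d. centered vectors in $\mathbb R^p$ with identity covariance. Suppose that $2p\le\nu\le3p$ and that $\mathbb E(u^\top\zeta_1)^4\le81$ for all unit vectors $u$. With probability at least $1-1/p$,

$$
\Big\|\frac1\nu\sum_i\zeta_i\zeta_i^\top\Big\|\lesssim1+\frac1\nu\max_i|\zeta_i|^2 .
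$$

*Proof of Claim 2.* We intersect a bounded number of events. The failure probability of each tends to zero as $C_1\to\infty$, uniformly over the laws in question. We call such events *likely*.

*Item 2.* The folds $I_\phi$ and $I_\psi$ are independent. By (6), the three squared norms have expectations at most $Ld^2/\nu$, $Ld^2/\nu$ and $L^2d^2/\nu^2$. So item 2 is likely by Markov's inequality. It is trivial if $d=0$.

*Items 1 and 3 in Case B.* Apply the matrix Bernstein inequality to $X_i=H^{1/2}(Z_iZ_i^\top-I)H^{1/2}/\nu$. Take $a=L/\nu$, $t=1/2$ and $V=(L/\nu)(H+uu^\top)$, for any unit vector $u$. On each of $I_\phi,I_\psi,I_0$, the failure probability is at most $8(L+1)e^{-c\nu/L}$. This gives item 3.

No observation is trimmed, since $f_i^\top\tilde S_f^{-1}f_i\le1/\lambda\le\nu$. Hence both $\tilde S_f$ and $\hat S_f$ lie between $S_f/2$ and $3S_f/2$.

*The lower bounds in Case K.* Fix $f$, and put $a_i=U_fZ_i=S_f^{-1/2}f_i$. Then

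$$
\mathbb Ea_ia_i^\top=I-\lambda S_f^{-1},\qquad\mathbb E|a_i|^2\le N,\qquad\mathbb E(u^\top a_i)^4\le4|U_f^\top u|^4\le4|u|^4 .
$$

Let $\bar a_i=a_i\mathbf 1\{|a_i|^2\le\nu/2\}$ and $\varphi(t)=\min(t^2,25)$. We have $t^2-\varphi(t)\le t^4/25$. So for $|u|\le1$, the Cauchy–Schwarz and Markov inequalities give

$$
\mathbb E\varphi(u^\top\bar a_i)\ge\mathbb E(u^\top a_i)^2-\tfrac4{25}-2\sqrt{2N/\nu}.
$$

The function $\varphi$ is 10-Lipschitz. On any fold, symmetrization and contraction give

$$
\mathbb E\sup_{|u|\le1}\frac1\nu\sum_i\big(\mathbb E\varphi(u^\top\bar a_i)-\varphi(u^\top\bar a_i)\big)\le20\sqrt{N/\nu}.
$$

The supremum is nonnegative, so it is likely to be at most $1/4$. It is therefore likely that, on both $I_f$ and $I_0$,

$$
\lambda S_f^{-1}+\frac1\nu\sum_i\bar a_i\bar a_i^\top\succeq I/2. \tag{12}
$$

On $I_f$, this gives $\tilde S_f\succeq S_f/2$. Every $i\in I_0$ with $|a_i|^2\le\nu/2$ then survives the trimming. So (12) on $I_0$ gives $\hat S_f\succeq S_f/2$.

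*The upper bound in Case K.* Let $W=S_f^{-1/2}\tilde S_fS_f^{-1/2}$, which is independent of $I_0$. For a fixed unit vector $u$, the variable $u^\top Wu$ has mean $1$ and variance at most $4/\nu$. Hence

$$
\mathbb P\big(\exists\, i\in I_0:\ |a_i|^2>2\nu\text{ and }a_i^\top Wa_i>2|a_i|^2\big)\le\nu\cdot\frac N{2\nu}\cdot\frac4\nu=\frac{2N}\nu .
$$

Outside this event, every $i\in I_0$ with $|a_i|^2>2\nu$ is trimmed, because $a_i^\top W^{-1}a_i\ge|a_i|^4/(a_i^\top Wa_i)>\nu$. Let $v_i$ be $a_i\mathbf 1\{|a_i|^2\le2\nu\}$ multiplied by an independent random sign. Then

$$
S_f^{-1/2}\hat S_fS_f^{-1/2}\preceq I+M,\qquad M=\frac1\nu\sum_{i\in I_0}v_iv_i^\top .
$$

To bound $\|M\|$, we reduce the dimension. Let $p=\lfloor\nu/2\rfloor\ge N$. Let $\Xi$ be an independent matrix with $p$ rows and i.i.d. $\mathcal N(0,1/p)$ entries, and let $u_*$ be a top unit eigenvector of $M$. It is likely that

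$$
\|\Xi U_f\|\le3,\qquad|\Xi u_*|^2\ge\tfrac12,\qquad\max_i|\Xi v_i|^2\le4\nu .
$$

The first bound follows from the Chevet–Gordon inequality $\mathbb E\|\Xi U_f\|\le\|U_f\|+\|U_f\|_F/\sqrt p\le2$ and Gaussian concentration. The other two fail with probability at most $(\nu+1)e^{-cp}$, by chi-squared tail bounds.

Condition on a value of $\Xi$ with $\|\Xi U_f\|\le3$. The centered vector $\Xi v_i$ then has covariance $V\preceq9I$. Take independent uniform vectors $\sigma_i\in\{\pm1\}^p$, and put

$$
\zeta_i=\tfrac13\big(\Xi v_i+(9I-V)^{1/2}\sigma_i\big).
$$

These vectors are i.i.d. and centered, with identity covariance. Their projections on unit vectors have $L^4$ norm at most $\sqrt2+3^{1/4}<3$. So Tikhomirov's theorem applies to $(\zeta_i)$, and it also applies to $(\sigma_i)$.

On the likely event above, $\max_i|\zeta_i|^2\lesssim\nu$, and we always have $|\sigma_i|^2=p$. Both empirical covariances therefore have norm $O(1)$ on a likely event. Since $\Xi v_i=3\zeta_i-(9I-V)^{1/2}\sigma_i$, it follows that $\|\Xi M\Xi^\top\|\lesssim1$.

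Finally, $M\succeq\|M\|u_*u_*^\top$ gives $\|M\|\le2\|\Xi M\Xi^\top\|\lesssim1$. The implied constant does not depend on $C_1$, and it determines $\Lambda$. ∎

### A.3 Lower bounds, proof of Theorem 2

Both constructions start from a jointly Gaussian pair. We multiply the pair by $\chi/\sqrt p$, where $\chi$ is an independent Bernoulli variable with mean $p=3/\kappa$. This preserves the centering and the covariance, and it makes the kurtosis $\kappa$. Below, $\gamma',\gamma''$ are independent standard Gaussian variables.

**Dependence on $\varepsilon$ and $\delta$.** Take

$$
\phi=\gamma',\qquad\psi=\sqrt{1-v}\,\gamma'+\sqrt v\,\gamma'',\qquad v\in\{1/4,\ (1+3\varepsilon)/4\}.
$$

Then $N_\lambda\le2$ and $d_\lambda^2=2v/(1+\lambda)^2$. Since $(1-\varepsilon)(1+3\varepsilon)>1+\varepsilon$, a successful estimator distinguishes the two laws with each error probability at most $\delta$.

The Kullback–Leibler divergence between the two $n$-sample laws is at most $Cnp\varepsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-Cnp\varepsilon^2}$. As $\delta\le1/8$, this implies $n\gtrsim\kappa\varepsilon^{-2}\log(1/\delta)$.

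**Dependence on $N$.** By the first part, we may assume that $N$ exceeds a large constant. Put $r=\lfloor N/2\rfloor-1$ and $\tau=r^{-1/4}$, and let $\gamma\sim\mathcal N(0,I_r)$ be independent of $\gamma',\gamma''$. For a unit vector $\beta$ and $t\in\{0,\tau\}$, define

$$
y=\sqrt{1-t^2}\,\beta^\top\gamma+t\gamma'',\qquad
\phi=\frac{(\gamma,\ \gamma')}{\sqrt{r+1}},\qquad
\psi=\frac{\big(\gamma,\ (\sqrt3\,\gamma'+y)/2\big)}{\sqrt{r+1}}.
$$

Both representations are normalized, and $N_\lambda\le2(r+1)\le N$.

*The distances are separated.* The components of $\gamma$ orthogonal to $\beta$ are shared by the two representations and are uncorrelated with the rest. They cancel in $\Delta$. What remains is a pair of two-dimensional representations whose covariance eigenvalues are at least $1/(2(r+1))$.

For each of these, $H_f$ is within Frobenius distance $2\sqrt2(r+1)\lambda$ of the orthogonal projection onto the span of its coordinates. The two spans are $\operatorname{span}(\beta^\top\gamma,\gamma')$ and $\operatorname{span}(\beta^\top\gamma,\sqrt3\gamma'+t\gamma'')$. Since $(r+1)\lambda\le\tau/50$, we obtain

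$$
\Big|d_\lambda-\frac{\sqrt2\,t}{\sqrt{3+t^2}}\Big|\le4\sqrt2\,(r+1)\lambda\le\frac\tau8 .
$$

Thus, for every $\beta$, we have $d_\lambda\le\tau/8$ when $t=0$ and $d_\lambda\ge\tau/2$ when $t=\tau$. Now draw $\beta$ uniformly from the sphere. If a successful estimator exists, the two resulting laws of the sample are at total variation distance at least $3/4$.

*The laws are close.* Suppose $np\le\alpha^2r$ for a small constant $\alpha$. The sample is a function of the coins and of the triples $(\gamma_i,\gamma_i',y_i)$ at the $s$ indices where $\chi_i=1$. This function does not depend on $t$ or $\beta$.

Let $G\in\mathbb R^{s\times r}$ have these $\gamma_i$ as its rows, and put $V=GG^\top/r$. With probability at least $1-\alpha-e^{-cr}$, we have $s\le\alpha r$ and $V\succeq I/2$. This follows from Markov's inequality and the standard bound on the least singular value of a Gaussian matrix.

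Condition on such coins and such a $G$, and on the $\gamma_i'$. Their joint law does not depend on $t$. If $s=0$, there is nothing left to compare, so assume $s\ge1$. The vector $G\beta$ has the law of $V^{1/2}\sqrt r\,(\beta_1,\dots,\beta_s)^\top$.

Diaconis and Freedman [DF87] show that, for $1\le s\le r-4$, the law of $\sqrt r\,(\beta_1,\dots,\beta_s)$ is within total variation distance $2(s+3)/(r-s-3)$ of $\mathcal N(0,I_s)$. So the conditional law of $(y_i)$ is within $O(\alpha+1/r)$ of $\mathcal N(0,(1-t^2)V+t^2I)$.

Let $x_1,\dots,x_s$ be the eigenvalues of $\tau^2(V^{-1}-I)$. They satisfy $|x_i|\le\tau^2\le1/2$. The Kullback–Leibler divergence of the Gaussian law with $t=\tau$ from the one with $t=0$ is therefore

$$
\frac12\sum_i\big(x_i-\log(1+x_i)\big)\le\frac{s\tau^4}2\le\frac\alpha2 .
$$

By Pinsker's inequality, the two laws of the sample are at total variation distance $O(\sqrt\alpha+1/r)$. For small $\alpha$ and large $r$, this is below $3/4$. A successful estimator thus requires $np>\alpha^2r$, that is, $n\gtrsim\kappa N$. ∎
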